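# A short proof of the regularity of Moreau envelopes of s-lower regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space whose norm has moduli of convexity and smoothness of power types $s+1\ge 2$ and $\alpha+1\in\,]1,2]$. Let $f$ be $s$-lower regular and bounded from below near a point of its domain, and restrict $f$ to a small ball. Kecis and Thibault proved that, for small parameters and on a smaller ball, the proximal mapping of order $s+1$ is single-valued and $\frac1{s+1}$-Hölder, and the Moreau envelope is $\mathcal C^{1,\frac{\alpha}{s+1}}$. We deduce this theorem, with the same radii, from one growth inequality obtained with Ekeland's principle. A short additional argument raises the two exponents to $\frac{\alpha+1}{s+1}$ and $\alpha$.

*MSC:* 49J52, 46N10, 58C20.

*Keywords:* Moreau envelope; proximal mapping; $s$-lower regular function; uniformly convex space; Ekeland's principle.

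## 1. Introduction

Let $f$ be a proper lower semicontinuous function on a Hilbert space. When $f$ is convex, J.-J. Moreau [12] showed that its proximal mapping is Lipschitz and that its envelope is $\mathcal C^{1,1}$. Local forms of these facts hold for several classes of nonconvex functions.

R.A. Poliquin and R.T. Rockafellar [14] treated prox-regular functions in finite dimensions, and F. Bernard and L. Thibault [2] treated them in Hilbert spaces. The primal lower nice functions of R.A. Poliquin [13] were studied in Hilbert spaces by S. Marcellin and L. Thibault [10] and by M. Mazade and L. Thibault [11]. I. Kecis and L. Thibault [9, Theorem 4.1] then obtained the result recalled in the abstract, for $s$-lower regular functions on Banach spaces with moduli of power type. Later, M. Bačák and U. Kohlenbach [1] estimated the continuity of proximal mappings of convex functions without any smoothness of the norm, and A. Kabgani and M. Ahookhosh [8] studied envelopes of general order for nonconvex functions on $\mathbb R^n$.

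The purpose of this note is to give a short proof of the theorem of Kecis and Thibault. Their proof, the only one we know in this generality, places the proximal mapping inside the resolvent of a truncated hypomonotone operator. It finds proximal points wherever the envelope is Fréchet subdifferentiable, by a weak compactness and Kadec–Klee argument modelled on [5], and reaches the other points by density. It then obtains differentiability from the limiting and Clarke subdifferentials of the envelope.

None of these steps is needed here. We apply the definition of $s$-lower regularity at the approximate minimizers given by Ekeland's principle and add the uniform convexity inequality of the norm. The linear terms cancel and leave a growth inequality. This inequality forces the approximate minimizers to converge. Written at two base points, it gives both the Hölder estimate and the derivative.

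The separate devices are familiar. For convex $f$, a growth inequality at the proximal point appears in [1, Proposition 3.3]. Deducing stability of minimizers from growth is standard in perturbation analysis [4, Chapter 4]. Differentiating an envelope by bounding its increments on both sides is the classical argument of the convex case. Our contribution is to obtain the growth inequality for $s$-lower regular functions before a minimizer is known to exist, so that it carries the whole proof.

Section 2 states the general results that we use, and Section 3 proves the growth inequality. Section 4 derives the theorem of Kecis and Thibault (Theorem 4.1) and then, under the same hypotheses, improves its exponents (Theorem 4.2). No result proved in [9] is used.

## 2. Preliminaries

We write $B(x,r)$ and $B[x,r]$ for the open and closed balls of a real Banach space $X$, and $\delta_C$ for the indicator function of a set $C$. For $0<\beta\le1$, a function is $\mathcal C^{1,\beta}$ on an open set if it is Fréchet differentiable there with a $\beta$-Hölder derivative. Throughout, $s\ge1$ and $p:=s+1$.

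### 2.1. Subdifferentials and s-lower regular functions

Let $\partial_C$ denote the Clarke subdifferential.

**Definition 2.1** (See [9]). A function $f:X\to\mathbb R\cup\{+\infty\}$ is *$s$-lower regular* with constant $c\ge0$ on an open convex set $\mathcal O$ meeting $\operatorname{dom}f$ if it is lower semicontinuous (lsc) on $\mathcal O$ and
$$f(z)\ge f(y)+\langle x^*,z-y\rangle-c(1+\|x^*\|)\|z-y\|^{p}\tag{2.1}$$
for all $y,z\in\mathcal O$ and $x^*\in\partial_Cf(y)$.

We need two general facts.

*Fermat's rule for a sum* [6, Chapter 2]. Let $f$ be finite at $y$ and lsc near $y$, and let $\psi:X\to\mathbb R$ be convex and continuous. If $y$ is a local minimizer of $f+\psi$, then $0\in\partial_Cf(y)+\partial\psi(y)$.

*Ekeland's principle* [7]. Let $g:X\to\mathbb R\cup\{+\infty\}$ be lsc and bounded from below, let $x_0\in\operatorname{dom}g$, and let $\varepsilon>0$. Then there is a point $y$ such that
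$$g(y)\le g(x_0)\quad\text{and}\quad g(y)\le g(z)+\varepsilon\|z-y\|\ \text{ for all }z\in X.\tag{2.2}$$

### 2.2. Uniformly convex and uniformly smooth spaces

From now on, the norm of $X$ has a modulus of convexity of power type $p$ and a modulus of smoothness of power type $\alpha+1$, with $0<\alpha\le1$. That is, the first modulus is at least a positive multiple of $t^p$ and the second is at most a multiple of $t^{\alpha+1}$.

The convex function $\varphi:=\frac1p\|\cdot\|^p$ is then Fréchet differentiable. Its derivative is the duality mapping $J:=J_p$, and $\|Jx\|=\|x\|^s$. By the inequalities of Z.B. Xu and G.F. Roach [15], there are $L_1,L_2>0$ such that, for all $x,y\in X$,
$$\langle Jx-Jy,x-y\rangle\ge L_1\|x-y\|^p,\tag{2.3}$$
$$\|Jx-Jy\|\le L_2\max(\|x\|,\|y\|)^{s-\alpha}\|x-y\|^\alpha.\tag{2.4}$$
Here $L_1$ is the constant that appears in the statement of [9, Theorem 4.1]. Since $s\ge\alpha$, the mapping $J$ is $\alpha$-Hölder on bounded sets. By (2.3), $\langle J(x+th)-Jx,h\rangle\ge L_1t^s\|h\|^p$ for $t\ge0$. Integrating over $[0,1]$ gives
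$$\varphi(x+h)\ge\varphi(x)+\langle Jx,h\rangle+\frac{L_1}{p}\|h\|^p.\tag{2.5}$$

## 3. Moreau envelope and growth inequality

For $\lambda>0$, the *Moreau envelope* and the *proximal mapping* of order $p$ of a function $f$ are
$$e_{\lambda,p}f(u):=\inf_{z\in X}\Big(f(z)+\frac1\lambda\varphi(u-z)\Big),\qquad P_{\lambda,p}f(u):=\operatorname*{argmin}_{z\in X}\Big(f(z)+\frac1\lambda\varphi(u-z)\Big).$$

We make the following assumptions.

**(H1)** The function $f:X\to\mathbb R\cup\{+\infty\}$ is $s$-lower regular with constant $c\ge0$ on an open convex set containing $B[u_0,\eta]$, and is bounded from below on $B[u_0,\eta]$.

**(H2)** The reals $c_0,r_0>0$ satisfy $4cc_0<1$, $r_0<\eta$ and $(r_0/2)^s<\min\{c_0L_1,\,3r_0/4\}$.

**(H3)** $x_0\in\operatorname{dom}f$ and $\|x_0-u_0\|\le r_0/16$.

These are the hypotheses of [9, Theorem 4.1]. There the last condition of (H2) is written as $r_0<2(c_0L_1)^{1/s}$ and $r_0<\big(2(3/4)^{1/s}\big)^{s/(s-1)}$, the second bound being $+\infty$ when $s=1$.

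Put
$$C:=B[x_0,r_0/2],\qquad \overline f:=f+\delta_C,\qquad U:=B(u_0,r_0/16).$$
Since $C\subset B[u_0,\eta]$, the function $\overline f$ is lsc on $X$ and $m:=\inf\overline f$ is finite. For $u,v\in U$, both $\|u-x_0\|$ and $\|u-v\|$ are less than $r_0/8$.

We now fix the constants. Since $p\le2^s$, we have $p(r_0/4)^s\le(r_0/2)^s$. So (H2) allows us to choose $\rho\in\,]r_0/8,r_0/4[$, close to $r_0/8$, with
$$p(2\rho)^s<\min\{c_0L_1,\,3r_0/4\}.\tag{3.1}$$
Set
$$\theta:=\frac{L_1}{p2^p},\qquad\kappa:=\frac{L_1}p-\theta\ge\frac{3L_1}{4p}.$$
From (3.1) and $4cc_0<1$ we get $c\rho^s<\theta$. Hence there is $\lambda_0>0$ with
$$c(2\lambda_0+\rho^s)\le\theta\quad\text{and}\quad p\lambda_0\big(f(x_0)-m\big)\le\rho^p-(r_0/8)^p.\tag{3.2}$$

Fix $\lambda\in\,]0,\lambda_0[$ and define, for $u,z\in X$,
$$g_u(z):=\lambda\overline f(z)+\varphi(u-z),\qquad E(u):=\inf g_u=\lambda\,e_{\lambda,p}\overline f(u).$$
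Each $g_u$ is lsc, bounded from below and finite at $x_0$. Its set of minimizers is $P_{\lambda,p}\overline f(u)$.

The next lemma is the only place where $s$-lower regularity is used.

**Lemma 3.1.** *Let $u\in U$ and $0\le\varepsilon\le\lambda$, and let $y$ satisfy (2.2) for $g=g_u$. Then $\|u-y\|\le\rho$ and, for all $z\in X$,*
$$\lambda\overline f(z)\ge\lambda\overline f(y)+\langle J(u-y),z-y\rangle-\varepsilon\|z-y\|-\theta\|z-y\|^p,\tag{3.3}$$
$$g_u(z)\ge g_u(y)-\varepsilon\|z-y\|+\kappa\|z-y\|^p.\tag{3.4}$$

**Proof.** From $g_u(y)\le g_u(x_0)$ and (3.2) we obtain
$$\|u-y\|^p\le p\lambda\big(f(x_0)-m\big)+\|u-x_0\|^p\le\rho^p.$$
Thus $\|y-x_0\|<\rho+r_0/8<r_0/2$, and $y$ is interior to $C$. By (2.2), $y$ is therefore a local minimizer of $f+\lambda^{-1}\big(\varphi(u-\cdot)+\varepsilon\|\cdot-y\|\big)$. Fermat's rule gives $x^*\in\partial_Cf(y)$ with
$$\|\lambda x^*-J(u-y)\|\le\varepsilon.$$
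In particular, $\lambda c(1+\|x^*\|)\le c(\lambda+\rho^s+\varepsilon)\le\theta$ by (3.2). Multiplying (2.1) by $\lambda$ now gives (3.3) for $z\in C$. For $z\notin C$, the left side of (3.3) is $+\infty$.

Finally, (2.5) gives
$$\varphi(u-z)\ge\varphi(u-y)-\langle J(u-y),z-y\rangle+\frac{L_1}p\|z-y\|^p.$$
Adding this to (3.3) yields (3.4). $\square$

**Proposition 3.1.** *For every $u\in U$, the function $g_u$ has a unique minimizer $P(u)$. Moreover, $\|u-P(u)\|\le\rho$ and*
$$g_u(z)\ge E(u)+\kappa\|z-P(u)\|^p\quad\text{for all }z\in X.\tag{3.5}$$

**Proof.** Let $y_n$ be given by Ekeland's principle for $g_u$ and $\varepsilon_n:=\lambda/n$. Adding the inequalities (3.4) for $(y,z)=(y_n,y_k)$ and $(y,z)=(y_k,y_n)$, we get
$$2\kappa\|y_n-y_k\|^s\le\varepsilon_n+\varepsilon_k.$$
So $(y_n)_n$ converges to some $\overline y$, and $\|u-\overline y\|\le\rho$ by Lemma 3.1. Let $n\to\infty$ in (3.4) with $y=y_n$. Since $g_u$ is lsc,
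$$g_u(z)\ge g_u(\overline y)+\kappa\|z-\overline y\|^p\quad\text{for all }z\in X.$$
Hence $P(u):=\overline y$ is the unique minimizer of $g_u$, and (3.5) holds. $\square$

## 4. Differentiability of the envelope

We can now prove the theorem of Kecis and Thibault.

**Theorem 4.1.** *Let $X$ be a Banach space whose norm has a modulus of convexity of power type $s+1$, with $s\ge1$, and a modulus of smoothness of power type $\alpha+1$, with $0<\alpha\le1$. Assume (H1)–(H3) and let $\overline f:=f+\delta_{B[x_0,r_0/2]}$. Then there is $\lambda_0>0$ such that, for every $\lambda\in\,]0,\lambda_0[$:*

(a) *$e_{\lambda,s+1}\overline f$ is $\mathcal C^{1,\frac\alpha{s+1}}$ on $B(u_0,r_0/16)$, with*
$$De_{\lambda,s+1}\overline f(u)=\lambda^{-1}J\big(u-P_{\lambda,s+1}\overline f(u)\big);$$

(b) *$P_{\lambda,s+1}\overline f$ is nonempty and single-valued on $B(u_0,r_0/16)$, and for all $u,v$ in this ball*
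$$\|P_{\lambda,s+1}\overline f(u)-P_{\lambda,s+1}\overline f(v)\|\le\Big(\frac{r_0}{L_1}\Big)^{\frac1{s+1}}\|u-v\|^{\frac1{s+1}}.$$

**Proof.** Take $\lambda_0$ as in (3.2). By Proposition 3.1, $P_{\lambda,p}\overline f(u)=\{P(u)\}$ for all $u\in U$. Let $u,v\in U$ and put $y:=P(u)$, $z:=P(v)$. By (3.5) at the base point $v$ and the convexity of $\varphi$,
$$E(v)+\kappa\|y-z\|^p\le g_v(y)=E(u)+\varphi(v-y)-\varphi(u-y)\le E(u)+\langle J(v-y),v-u\rangle.$$
Together with the same inequality for $u$ and $v$ exchanged, this gives
$$\langle J(u-z),v-u\rangle+\kappa\|y-z\|^p\ \le\ E(v)-E(u)\ \le\ \langle J(v-y),v-u\rangle-\kappa\|y-z\|^p.\tag{4.1}$$

The vectors $u-z$ and $v-y$ have norm at most $\rho+r_0/8\le2\rho$. Comparing the two ends of (4.1), and using (3.1) and $\kappa\ge3L_1/(4p)$, we find
$$\|y-z\|^p\le\frac{(2\rho)^s}{\kappa}\|u-v\|\le\frac{r_0}{L_1}\|u-v\|.$$
This proves (b).

Now let $v\to u$. Then $z\to y$ by (b), so $J(u-z)$ and $J(v-y)$ both tend to $J(u-y)$ in norm. Thus (4.1) shows that $E$ is Fréchet differentiable at $u$, with $DE(u)=J(u-P(u))$. The mapping $u\mapsto u-P(u)$ is $\frac1p$-Hölder on the bounded set $U$. It takes its values in $B[0,\rho]$, where $J$ is $\alpha$-Hölder. So $DE$ is $\frac\alpha p$-Hölder on $U$, which proves (a). $\square$

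**Remark 4.1.** In [9], assertion (b) is stated with the constant
$$K=\Big(\frac{c_0(L_1+r_0)}{c_0L_1-r_0/2}\Big)^{1/2}.$$
This is a real number only when $r_0<2c_0L_1$, a condition that (H2) guarantees for $s=1$ but not for $s>1$. Whenever it holds, $K^2\ge1+r_0/L_1$, and so $K^{s+1}\ge K^2>r_0/L_1$. Theorem 4.1 therefore gives the estimate with $K$ in every case in which $K$ is defined, and gives an explicit constant in the remaining cases too.

The proof of the theorem of [9] is now complete. We end by showing that Lemma 3.1 also yields better exponents. A similar interplay of the two moduli is known for metric projections onto subspaces (B.O. Björnestål [3]). The last step of the proof is the usual converse Taylor argument.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, with $\lambda_0$ as in (3.2) and $\lambda\in\,]0,\lambda_0[$, the mapping $P_{\lambda,s+1}\overline f$ is $\frac{\alpha+1}{s+1}$-Hölder and the function $e_{\lambda,s+1}\overline f$ is $\mathcal C^{1,\alpha}$ on $B(u_0,r_0/16)$.*

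**Proof.** Put $M:=(L_1+L_2)(3\rho)^{s-\alpha}$. Let $u\in U$, $y:=P(u)$ and $\|h\|\le2\rho$. Recall that $DE(u)=J(u-y)$. The convexity of $\varphi$ and (2.4) give
$$E(u+h)\le g_{u+h}(y)\le E(u)+\langle J(u+h-y),h\rangle\le E(u)+\langle DE(u),h\rangle+M\|h\|^{\alpha+1}.\tag{4.2}$$

For a lower bound, note that Lemma 3.1 applies to $y$ with $\varepsilon=0$. Let $z\in X$. Add (3.3) to (2.5), the latter written at $u-y$ with increment $h-(z-y)$:
$$g_{u+h}(z)\ge E(u)+\langle DE(u),h\rangle+\frac{L_1}p\|h-(z-y)\|^p-\theta\|z-y\|^p.$$
We have $\|h-(z-y)\|^p\ge2^{-s}\|z-y\|^p-\|h\|^p$ by convexity. Also $2^{-s}L_1/p=2\theta$ and $L_1\|h\|^p\le M\|h\|^{\alpha+1}$. Hence
$$g_{u+h}(z)\ge E(u)+\langle DE(u),h\rangle+\theta\|z-y\|^p-M\|h\|^{\alpha+1}.\tag{4.3}$$

For $v\in U$, take $h=v-u$ and $z=P(v)$. Then (4.2) and (4.3) give
$$\theta\|P(v)-P(u)\|^p\le2M\|v-u\|^{\alpha+1},$$
which is the first assertion.

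Next, put $R(u,h):=E(u+h)-E(u)-\langle DE(u),h\rangle$. By (4.2), and by taking the infimum over $z$ in (4.3), we have $|R(u,h)|\le M\|h\|^{\alpha+1}$ whenever $u\in U$ and $\|h\|\le2\rho$. For $u,v\in U$ and any $k\in X$ with $\|k\|=\|v-u\|<\rho$, it follows that
$$\langle DE(v)-DE(u),k\rangle=R(u,v-u+k)-R(u,v-u)-R(v,k)\le6M\|v-u\|^{\alpha+1}.$$
Taking the supremum over $k$ gives $\|DE(v)-DE(u)\|\le6M\|v-u\|^\alpha$. $\square$

**Remark 4.2.** For a Hilbert space and $s=\alpha=1$, Theorem 4.2 recovers the Lipschitz and $\mathcal C^{1,1}$ properties known for primal lower nice functions [10,11].

In general, the exponent $\alpha$ for the envelope cannot be increased. Take $X=\ell^{\alpha+1}$, which has the required moduli for every $s\ge1$, together with $f=\delta_{\{0\}}$ and $u_0=x_0=0$. The derivative of the envelope is then $J/\lambda$. For fixed small $a>0$, the second coordinate of $J(a,t,0,\dots)$ vanishes at $t=0$ and is at least $a^{s-\alpha}t^\alpha$ for $t>0$. We make no claim of optimality for the exponent of the proximal mapping.
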